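# Testing extremality in the 1-row Gomory–Johnson model: polynomial time for rational data, and an algorithm for quadratic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that extremality of a piecewise linear cut-generating function can be decided in polynomial time if its data are rational, and in finite time if they lie in a real quadratic field. No continuity assumption is needed.

*AMS Subject Classification:* 90C10; 90C11

## 1. Introduction

Whether a point of a polyhedron is a vertex can be read off from the rank of the inequalities that are tight at it. Cutting plane theory leads to the same question for a system with a continuum of variables and inequalities. There the point may have a short description, but the tight inequalities cannot be listed.

The system is the 1-row model of Gomory and Johnson [7]; see [3] for a survey. Fix $f\in(0,1)$ and write $\Delta\pi(x,y)=\pi(x)+\pi(y)-\pi(x+y)$. The *minimal valid functions* are the $\mathbb Z$-periodic functions $\pi\colon\mathbb R\to\mathbb R_+$ with
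$$\pi(0)=0,\qquad \pi(x)+\pi(f-x)=1,\qquad \Delta\pi(x,y)\ge0\qquad(x,y\in\mathbb R).$$
A function $\theta$ is an *effective perturbation* of $\pi$ if $\pi\pm\epsilon\theta$ are minimal valid for some $\epsilon>0$. The function $\pi$ is *extreme* if $0$ is its only effective perturbation. We consider piecewise linear functions $\pi$, possibly discontinuous. Their *data* are $f$, the breakpoints in $[0,1]$, and the values and one-sided limits at these points.

Basu, Hildebrand and Köppe [2, Theorem 1.3] gave an extremality test for breakpoints in $\frac1q\mathbb Z$ whose running time is polynomial in $q$. They asked whether a polynomial-time test exists, and conjectured that the problem is weakly NP-hard [2, §1].

Hong, Köppe and Zhou [9, §§6–7] gave a grid-free test. It computes the *covered intervals*, on which all effective perturbations are affine, and then solves a linear system. It is fast in experiments, but its termination is established only for rational breakpoints, and even then the list of covered intervals can be exponentially long (Example 3.3). Hildebrand, Köppe and Zhou [8] later described the whole perturbation space, assuming one-sided continuity at the origin and a finitely presented "moves closure".

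Irrational breakpoints bring new phenomena [2, §5]. Köppe and Zhou [11] found a non-extreme function with data in $\mathbb Q(\sqrt2)$ that has no nonzero piecewise linear effective perturbation. They showed how to verify a proposed "locally microperiodic" perturbation, and asked which perturbations suffice to certify non-extremality [11, Question 1.3(a)]. We know of no earlier decision procedure for irrational breakpoints.

We prove two theorems. Both include functions that are discontinuous on both sides of the origin.

**Theorem 1.1.** *Extremality of a piecewise linear function $\pi$ with rational data can be decided in time polynomial in the binary encoding length of the data. If $\pi$ is minimal valid but not extreme, the algorithm returns a rational $\epsilon>0$ and a polynomial-time procedure evaluating a nonzero piecewise linear $\theta$ such that $\pi\pm\epsilon\theta$ are minimal valid.*

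Thus the conjecture of [2] is false unless $\mathrm P=\mathrm{NP}$.

**Theorem 1.2.** *Extremality of a piecewise linear function $\pi$ with data in a real quadratic field is decidable. If $\pi$ is minimal valid but not extreme, the algorithm returns a nonzero effective perturbation that is piecewise linear or has the form*
$$\theta=\mathbf 1_W\cdot(\mathbf 1_{\xi+\Lambda}-\mathbf 1_{-\xi+\Lambda}),\tag{1}$$
*where $W$ is a finite union of intervals modulo $1$ and $\Lambda\subset\mathbb R$ is a group of rank two.*

For quadratic data this answers the question of [11]. We claim neither a strongly polynomial bound in Theorem 1.1 nor a polynomial bound in Theorem 1.2.

Theorem 1.1 is proved by a reduction to the orbit counting algorithm of Agol, Hass and Thurston [1]. Theorem 1.2 uses a Euclidean algorithm on the additivity relations, in the spirit of Rauzy induction [13] and the Rips machine [6]. Its closest precedent is Boshernitzan's work on interval exchanges of rank two [4]. Our relations need not form an interval exchange, and our unknown functions need not be measurable. Three independent lengths already produce much more complicated dynamics [5], which we do not treat.

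Sections 2 and 3 collect facts that hold for all real data, mostly variants of results in [2, 9, 11]. Sections 4 and 5 prove the two theorems. Section 6 treats finite cyclic groups, and Appendix A contains the subroutine based on orbit counting.

## 2. Piecewise linear functions and the complex $\Delta\mathcal P$

Let $\mathcal B$ be the $\mathbb Z$-periodic set of breakpoints of $\pi$, with $0,f\in\mathcal B$. Put $p_1(x,y)=x$, $p_2(x,y)=y$ and $p_3(x,y)=x+y$. The lines $p_i=t$ with $t\in\mathcal B$ cut the plane into a polyhedral complex $\Delta\mathcal P=\Delta\mathcal P_{\mathcal B}$, which is finite modulo $\mathbb Z^2$. Let $V$ be the set of all $p_i(w)$ with $w$ a vertex. It contains $\mathcal B$, is finite modulo $1$, and lies in the group generated by $\mathcal B$.

On the relative interior of a face $F$, the function $\Delta\pi$ agrees with an affine function $\Delta\pi_F$. Evaluating these functions at vertices tests minimality in polynomial time [2, Theorem 2.5], [9, §5]. From now on $\pi$ is minimal valid. Then
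$$E(F)=\{w\in F:\Delta\pi_F(w)=0\}$$
is empty or a face of $F$.

**Lemma 2.1.** *A function $\theta$ is an effective perturbation if and only if it is bounded, $\mathbb Z$-periodic and zero at $f$, and there is a constant $C$ such that*
$$|\Delta\theta(w)|\le C\operatorname{dist}(w,E(F))\qquad(w\in\operatorname{relint}F)\tag{2}$$
*for every face $F$ with $E(F)\ne\emptyset$. In that case*
$$\theta(f-x)=-\theta(x)\qquad(x\in\mathbb R).\tag{3}$$

*Proof.* A nonnegative affine function on a polytope lies between two positive multiples of the distance to its zero set. If it has no zero, it is bounded away from $0$. So for bounded periodic $\theta$, condition (2) says that $|\Delta\theta|\le C'\Delta\pi$ for some $C'>0$.

The conditions are necessary, since $\pi\pm\epsilon\theta$ are periodic, subadditive, $[0,1]$-valued and equal to $1$ at $f$. Conversely, they make $\pi\pm\theta/C'$ subadditive. They give $\theta(0)=0$ and (3), because $\Delta\pi$ vanishes at $(0,0)$ and $(x,f-x)$. Finally, a bounded subadditive function $g$ is nonnegative, as $g(x)\ge g(kx)/k$ for all $k\geq 1$. ∎

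A *sign pattern* is one of the 13 triples $\sigma=(\operatorname{sgn}d_1,\operatorname{sgn}d_2,\operatorname{sgn}(d_1+d_2))$ with $d\in\mathbb R^2$. Write $\theta(x^\pm)$ for one-sided limits, $\theta(x^0)=\theta(x)$, and
$$\Delta_\sigma\theta(x,y)=\theta(x^{\sigma_1})+\theta(y^{\sigma_2})-\theta((x+y)^{\sigma_3}).$$

**Lemma 2.2.** *Let $\theta$ be periodic and piecewise linear with breakpoint set $\mathcal B'\supseteq\mathcal B$, and let $\theta(f)=0$. Then $\theta$ is effective if and only if*
$$\Delta_\sigma\pi(w)=0\ \Longrightarrow\ \Delta_\sigma\theta(w)=0\tag{4}$$
*for all sign patterns $\sigma$ and all vertices $w$ of $\Delta\mathcal P_{\mathcal B'}$.*

*Proof.* For necessity, take limits along rays in $|\Delta\theta|\le C'\Delta\pi$. Conversely, (4) gives a constant $C'$ with $|\Delta_\sigma\theta(w)|\le C'\Delta_\sigma\pi(w)$ for all $\sigma$ and all vertices $w$. Both $\Delta\theta$ and $\Delta\pi$ are affine on the relative interior of each face of $\Delta\mathcal P_{\mathcal B'}$, and their limits at its vertices are among these numbers. Hence $|\Delta\theta|\le C'\Delta\pi$. ∎

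## 3. Covered intervals

If $E(F)$ is two-dimensional, the three intervals $\operatorname{int}p_i(F)$ are *directly covered*. By the interval lemma, every effective perturbation is affine on each of them [9, Theorem 6.2].

If $E(F)$ is an edge, it defines a *move* $\gamma$ with a sign $\chi(\gamma)$:

- An edge on $y=t$ gives the translation $x\mapsto x+t$ on $\operatorname{int}p_1(E(F))$, with $\chi=1$. Vertical edges are symmetric.
- An edge on $x+y=r$ gives the reflection $x\mapsto r-x$ on $\operatorname{int}p_1(E(F))$, with $\chi=-1$.

The numbers $t,r$ and the endpoints of all these intervals lie in $V$. An interval is *covered* if a sequence of moves and their inverses takes it into a directly covered interval, modulo $1$. Effective perturbations are affine on covered intervals, by the following version of [9, Theorem 6.3] and [11, Theorem 3.3].

**Lemma 3.1.** *If $\theta$ is effective and $\gamma$ is a move, then $\theta\circ\gamma-\chi(\gamma)\theta$ is constant on the domain of $\gamma$.*

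*Proof.* If $F=E(F)$, this is (2). Let $F$ be two-dimensional. For a horizontal edge use the identity
$$\begin{aligned}&\Delta\theta(x,t+h)+\Delta\theta(x-h,t+h)-\Delta\theta(x-h,t+2h)\\&\qquad=\theta(x)-\theta(x+t)+\big[2\theta(t+h)-\theta(t+2h)\big].\end{aligned}$$
For a diagonal edge, with $x+y=r$, use
$$\begin{aligned}&\Delta\theta(x+h,y)+\Delta\theta(x,y+h)-\Delta\theta(x+h,y+h)\\&\qquad=\theta(x)+\theta(y)-\big[2\theta(r+h)-\theta(r+2h)\big].\end{aligned}$$
Let $h\to0$ with the sign that puts the three arguments in $\operatorname{int}F$. The left sides tend to $0$ by (2), and the brackets do not depend on $x$. ∎

**Lemma 3.2.** *Let $\theta$ be periodic and Lipschitz continuous. Suppose it vanishes on $V$ and on all directly covered intervals, and that $\theta\circ\gamma=\chi(\gamma)\theta$ for every move $\gamma$. Then $\theta$ is effective.*

*Proof.* The function $\Delta\theta$ is Lipschitz continuous and vanishes on every $E(F)$, so (2) holds. ∎

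**Example 3.3.** Rescale so that the period is $10$, and let $f=9$ and $\delta=2^{-k}$ with $k\ge4$. Put
$$I=(\tfrac34,\tfrac54),\qquad L=I\cup(4-\tfrac\delta8,4+\tfrac\delta8)\cup\{7,7+\delta\}.$$
Let $\pi(0)=0$ and $\pi(9)=1$, and let $\pi$ be $\frac13$ on $L$, $\frac23$ on $9-L$, and $\frac12$ elsewhere. This function is symmetric. It is subadditive because all its values other than $\pi(0)$ and $\pi(9)$ lie in $[\frac13,\frac23]$.

Apart from $x\equiv0$, $y\equiv0$ and $x+y\equiv9$, additivities and their limits come from triples in $L$ with sum $\equiv9$. Up to order, these lie near $(1,4,4)$ or $(1,1,7)$. The first kind covers $1+(-\frac\delta4,\frac\delta4)$ directly. The second gives, up to composition with $x\mapsto9-x$, the moves $x\mapsto2-x$ and $x\mapsto2-\delta-x$ within $I$. So the covered part of $I$ is
$$I\cap\big(1+\delta\mathbb Z+(-\tfrac\delta4,\tfrac\delta4)\big).$$
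It has more than $2^{k-2}$ components, while the data have size $O(k)$. Hence any test that lists the covered intervals takes exponential time.

## 4. Extremality test for rational data

Let $\mathcal B\subseteq\frac1q\mathbb Z$, where $q$ is the least common denominator, and let $n=|\mathcal B\cap[0,1)|$. Our test works on a grid that it never writes down. The starting point is due to [2], with the factor $3$ taken from [3].

**Proposition 4.1.** *If $\pi$ is not extreme, it has a nonzero piecewise linear effective perturbation with breakpoints in $\frac1{3q}\mathbb Z$.*

*Proof.* Moves map the cells $(\frac iq,\frac{i+1}q)$ in their domains to cells. If all cells are covered, every effective perturbation has the required form. Otherwise let $\psi$ be the $\frac1q$-periodic function that interpolates the values $0,1,-1,0$ at $0,\frac1{3q},\frac2{3q},\frac1q$. It is odd. So Lemma 3.2 applies to the function that equals $\psi$ on the uncovered cells and $0$ elsewhere. ∎

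A *pairing* of $\{1,\dots,M\}$ is a bijection $i\mapsto\pm i+t$ between two of its subintervals. An *interval system* has real unknowns $u(1),\dots,u(M)$ and $z\in\mathbb R^m$. It consists of $k$ families of equations
$$u(\gamma_j(i))=\varepsilon_j\,u(i)+\langle g_j,z\rangle\qquad(i\in\operatorname{dom}\gamma_j),\tag{5}$$
where $\gamma_j$ is a pairing, $\varepsilon_j=\pm1$ and $g_j\in\{0,\pm1\}^m$. The coordinates of $z$ are called *parameters*.

**Theorem 4.2.** *In time polynomial in $k$, $m$ and $\log M$, one can compute the dimension of the solution space of an interval system and a basis of its projection to the parameters.*

The proof is in Appendix A. Two kinds of constraints can be expressed in the form (5).

- The family $u(i)=-u(i)$ sets $u$ to zero on an interval.
- After reserving an index $o$ with $u(o)=0$, the one-point family $u(t)=u(o)+z_l$ *copies* $u(t)$ into a parameter $z_l$.

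**Lemma 4.3.** *Let $N$ be a multiple of $q$. In time polynomial in the size of the data and $\log N$, the conditions of Lemma 2.2 for $\mathcal B'=\frac1N\mathbb Z$ can be written as an interval system with $k,m=O(n^3)$. Its unknowns $u$ are $u(o)$ and*
$$u_\tau(i)=\theta\big((i/N)^\tau\big),\qquad \tau\in\{-,0,+\},\quad 0\le i<N,$$
*and its parameters are determined by $u$.*

*Proof.* List the unknowns in three consecutive blocks, read indices modulo $N$, and impose $u_0(fN)=0$. The vertices of $\Delta\mathcal P_{\mathcal B'}$ are the points $(i/N,j/N)$.

Partition $\{0,\dots,2N-1\}$ into the singletons lying in $N\mathcal B$ and the runs of integers between them. Fix a sign pattern $\sigma$ and parts $I,J,K$ with $I,J\subseteq[0,N)$. There are $O(n^3)$ choices. The polytope
$$\{w\in\mathbb R^2: p_1(w)\in\operatorname{conv}I,\ p_2(w)\in\operatorname{conv}J,\ p_3(w)\in\operatorname{conv}K\}$$
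has integer vertices, by total unimodularity. On its integer points, $\Delta_\sigma\pi(i/N,j/N)$ is affine and nonnegative. So it vanishes exactly at the integer points of a face $H$, possibly empty, which we find by evaluating at the vertices. We must express
$$u_{\sigma_1}(i)+u_{\sigma_2}(j)=u_{\sigma_3}(i+j)\qquad((i,j)\in H\cap\mathbb Z^2).\tag{6}$$

Suppose $H$ is a point or a segment. Then one of $i$, $j$, $i+j$ is constant on $H$. Copy the corresponding unknown into a parameter. Now (6) is a single family (5).

Suppose $H$ is two-dimensional. We use a discrete form of the interval lemma. The polygon $H$ is a union of the unit triangles cut out by the lines $p_l\in\mathbb Z$. The equations at the corners of one triangle imply that $u_{\sigma_1},u_{\sigma_2},u_{\sigma_3}$ have equal increments across its three projections. Triangles with a common side have a common projection, so all these increments equal one number $z_H$:
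$$u_{\sigma_l}(i+1)=u_{\sigma_l}(i)+z_H\qquad(i,i+1\in p_l(H),\ l=1,2,3).$$
Conversely, these three families make the difference of the two sides of (6) constant on $H$. So (6) is equivalent to them together with (6) at one vertex of $H$. ∎

*Proof of Theorem 1.1.* Test minimality, and build the system of Lemma 4.3 for $N=3q$. By Lemma 2.2 and Proposition 4.1, $\pi$ is extreme exactly when the solution space has dimension $0$. Theorem 4.2 decides this in polynomial time.

Suppose the dimension is positive. By binary search, find the largest $j$ such that a nonzero solution remains after imposing $u(i)=0$ for all $i<j$. The remaining space is a line, spanned by a solution $u^*$ with $u^*(j)=1$. To compute $u^*(i)$, copy $u(i)$ and $u(j)$ into parameters, apply Theorem 4.2, and take their ratio. Interpolation then evaluates the corresponding $\theta$ at any rational point.

If $T$ is a polynomial bound on the time needed to compute an entry of $u^*$, then $|u^*|\le2^T$. The numbers $\pi((i/N)^\tau)$ have a common denominator $D$ of polynomial size, obtained from the coefficients of the affine pieces. So every positive value of $\Delta_\sigma\pi$ at a grid point is at least $1/D$. By the proof of Lemma 2.2, $\epsilon=1/(3D\,2^T)$ works. ∎

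## 5. Extremality test for quadratic data

Let the data lie in $\mathbb Q(\sqrt d)\ne\mathbb Q$. The group $\Lambda$ generated by $\mathcal B$ and $\sqrt d$ has rank two, is dense in $\mathbb R$, and contains $V$.

### 5.1 Tame sides

Every point $p$ has two *sides*, $p^+$ and $p^-$. A function is *tame* at $p^+$ if its oscillation on $(p,p+h)$ is $O(h\log\frac1h)$ as $h\to0^+$, and likewise for $p^-$.

Let $F$ be a two-dimensional face and $w\in E(F)$. A side of $p_i(w)$ that points into $p_i(F)$ is called a *seed*. Köppe and Zhou proved that effective perturbations have limits at seeds [11, Theorem 3.1]. We make their telescoping argument quantitative.

**Lemma 5.1.** *Every effective perturbation is tame at every seed.*

*Proof.* The three lines $p_i=p_i(w)$ cut a neighborhood of $w$ into six sectors. Near $w$, the face $F$ is a union of some of them, and each seed at $w$ is a projection of one of those. For a displacement $(x,y)$ into a fixed sector, a fixed one of $|x|,|y|,|x+y|$ is the sum of the other two. After relabeling and changing signs, (2) therefore reads
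$$|g_1(x)+g_2(y)-g_3(x+y)|\le C(x+y)\qquad\text{for small }x,y>0.$$
Here the bounded functions $g_i$ describe $\pm\theta$ on the three sides. Let $\omega_i(h)$ be the oscillation of $g_i$ on $(0,h)$.

Let $0<x<x'<h$ and $s=x'-x$, and choose $y>0$ with $y+2s<2h$. Compare the pairs $(x',y)$ and $(x,y+s)$, which have the same sum. Then compare $(x',y+s)$ and $(x,y+2s)$. Adding the results gives
$$\big|2(g_1(x')-g_1(x))-(g_2(y+2s)-g_2(y))\big|\le12Ch.$$
The same holds with $g_1$ and $g_2$ interchanged. So $\omega=\max(\omega_1,\omega_2)$ satisfies
$$\frac{\omega(h)}h\le\frac{\omega(2h)}{2h}+6C$$
for small $h$. Iterating gives $\omega(h)=O(h\log\frac1h)$. Taking $x=y$ above shows that $\omega_3(h)\le2\omega(h)+2Ch$. ∎

Two sides are *linked* in either of the following cases.

- They are $p^+$ and $(f-p)^-$ for some $p$.
- There is a one-dimensional face $F$ with $E(F)=\{w\}$, and they are the sides of $p_i(w)$ pointing into $p_i(F)$, for the two projections $p_i$ that are not constant on $F$.

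By (3) and (2), an effective perturbation that is tame at a side is tame at every side linked to it.

### 5.2 Square systems

Let $\rho(x)=f-x$. We form a set $\Gamma$, finite modulo $1$, of translations defined on open intervals. It consists of:

1. every move that is a translation;
2. $\rho\circ\gamma$, for every move $\gamma$ that is a reflection;
3. for every directly covered interval $(c,c+L)$, the maps $x\mapsto x+t$ on $(c,c+L-t)$ and $x\mapsto x+t-L$ on $(c+L-t,c+L)$, for one $t\in\Lambda\cap(0,L)$ with $t/L\notin\mathbb Q$;
4. the conjugates by $\rho$ of all the above.

The two maps in item 3 form an irrational rotation of the interval. All translation lengths and endpoints lie in $\Lambda$. If $\theta$ is effective and $\gamma\in\Gamma$, then $\theta\circ\gamma-\theta$ is constant, by Section 3 and (3).

Let $a,b>0$ be a basis of $\Lambda$. A *square system* has finitely many *letters* $e$, each of length $|e|\in\{a,b\}$, and a finite set $S$ of *squares*. A square $s$ is a relation
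$$A(s)\,B(s)=B'(s)\,A'(s),$$
where $A(s),A'(s)$ are letters of length $a$ and $B(s),B'(s)$ are letters of length $b$. A letter is *isolated* if it occurs in no square. The system is an *origami* if $A,A'$ are bijections from $S$ onto the $a$-letters and $B,B'$ are bijections from $S$ onto the $b$-letters.

We need two notions of solution. For functions on open intervals of equal length, write $\varphi\doteq\psi$ if they differ by a constant once the intervals are identified by a translation.

- A *weak solution* assigns to each letter a function $\varphi_e$ on $(0,|e|)$. For each square $s$ there must be a function $\Phi_s$ on $(0,a+b)$ whose restrictions to $(0,a)$, $(a,a+b)$, $(0,b)$, $(b,a+b)$ are $\doteq$ to $\varphi_{A(s)},\varphi_{B(s)},\varphi_{B'(s)},\varphi_{A'(s)}$, respectively.
- An *exact solution* assigns to each letter a function on $(0,|e|)\setminus\Lambda$. For each square, the two concatenations must be equal on $(0,a+b)\setminus\Lambda$.

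**Theorem 5.2.** *One can compute a square system that has an isolated letter or is an origami, together with a periodic tiling of $\mathbb R$ by open intervals, finite modulo $1$. Each tile is labeled by a letter of its length. The tile endpoints lie in $\Lambda$ and include $V$. Moreover:*

*(i) For every effective $\theta$ there is a weak solution with $\theta\doteq\varphi_e$ on each tile labeled $e$.*

*(ii) Copying a nonzero exact solution onto the tiles gives a nonzero $\Gamma$-invariant function on $\mathbb R\setminus\Lambda$.*

*Proof. The initial system.* Cut $\mathbb R$ periodically at $V$ and at the endpoints of the domains and ranges of $\Gamma$. Choose a positive basis $a,b$ of $\Lambda$ in which all gap lengths have nonnegative coordinates. Repeatedly subtracting the smaller basis element from the larger achieves this. Indeed, for $a>b$ this replaces the coordinates $(m,m')$ of a positive number by $(m,m+m')$. Nonnegative pairs stay nonnegative, and a pair with opposite signs either becomes nonnegative or decreases $|m|+|m'|$.

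Tile the gaps periodically by intervals of lengths $a$ and $b$, and give each tile modulo $1$ its own letter. For $\gamma\in\Gamma$, the domain and range carry words of equal total length. Since $a/b\notin\mathbb Q$, they have equally many letters of each length.

Rearrange the word on the domain, by interchanging adjacent letters of different lengths, until its sequence of lengths matches the range. At each interchange, replace the two letters by two new ones, and add the square equating the old pair with the new pair. Finally, identify the last word with the word on the range, letter by letter.

For (i), give each letter and each square the restriction of $\theta$ to the interval it occupies. Identified letters receive $\doteq$ functions, because $\theta\circ\gamma-\theta$ is constant. For (ii), all words in the rearrangement spell the same function. This gives invariance. It also shows that a solution vanishing on the tiles vanishes on all letters.

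*The Euclidean step.* Suppose that no letter is isolated and that $a>b$. The case $b>a$ is obtained by exchanging the two sides of every relation.

Keep the $b$-letters. For each $e\in A(S)$, introduce a letter $r(e)$ of length $a-b$. Each square $s$ gives two *descriptions* of old $a$-letters:
$$\text{type 1:}\quad A(s)=B'(s)\,r(A(s)),\qquad\qquad\text{type 2:}\quad A'(s)=r(A(s))\,B(s).$$
Identify letters so that any two descriptions of the same type of the same old letter coincide. For each $e\in A(S)\cap A'(S)$, create a square equating its two types of description. These are the squares of the new system, whose lengths are $a-b$ and $b$. Subdivide each tile labeled by an $a$-letter according to its description of type 1, or of type 2 if it has none of type 1.

Given a weak solution, let $\varphi_{r(e)}$ be the restriction of $\varphi_e$ to $(b,a)$. Restricting $\Phi_s$ shows that each description holds up to a constant on each of its two pieces. So identified letters carry $\doteq$ functions, and $\varphi_e$ serves as the function $\Phi$ of the square created for $e$. Thus (i) persists.

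Given an exact solution of the new system, all descriptions of an old letter spell the same function. The old relations hold, since both sides equal $B'(s)\,r(A(s))\,B(s)$. Every new letter is an old $b$-letter or occurs in a description, so nonzero solutions give nonzero solutions. Thus (ii) persists.

*Termination.* Repeat the step until there is an isolated letter or the system is an origami. A step leaves $|A(S)\cap A'(S)|\le|S|$ squares. If equality holds, then $A$ and $A'$ are injective with the same image. As no letter is isolated, they are bijections onto the $a$-letters. No identifications are then made, and the new squares can be indexed by $S$ with
$$A_{\rm new}=rA,\qquad A'_{\rm new}=rA',\qquad B_{\rm new}=B,\qquad B'_{\rm new}=B'A^{-1}A'.\tag{7}$$
Such a step preserves bijectivity of each of the four maps.

If the process never stopped, $|S|$ would eventually be constant. Both cases $a>b$ and $b>a$ recur, because $a/b\notin\mathbb Q$. So all four maps would be bijections, a contradiction. ∎

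### 5.3 Rigidity of origamis

Call two letters adjacent if they occur in a common square. This divides an origami into connected components, which are again origamis.

**Theorem 5.3.** *Let $(\varphi_e)$ be a weak solution of a connected origami. If some $\varphi_e$ is tame at some side pointing into $(0,|e|)$, then every $\varphi_e$ is affine.*

Apply the Euclidean step indefinitely, and call the system after $n$ steps *level $n$*. By (7), the permutations $\alpha=A^{-1}A'$ and $\beta=B^{-1}B'$ of $S$ are replaced by $\alpha$ and $\beta\alpha$, which generate the same group. So every level is a connected origami with $|S|$ squares. Each letter is tiled by letters of every later level.

Let $a_n,b_n$ be the lengths at level $n$, and let $\ell_n=a_n+b_n$. Since $a/b$ is a quadratic irrational, Lagrange's theorem shows that $a_n/b_n$ takes only finitely many values. Hence, for some $c>0$,
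$$a_n,b_n\ge c\,\ell_n,\qquad \tfrac12\ell_n\le\ell_{n+1}\le(1-c)\ell_n.\tag{8}$$

**Lemma 5.4.** *There is a $k\geq 1$ such that, for all $n$, every letter of level $n$ contains a tile labeled by each letter of level $n+k$.*

*Proof.* Up to scaling and relabeling there are finitely many levels, and the property persists when $k$ increases. So it suffices to treat $n=0$.

Let $X_n$ be the disjoint union of the letters of level $n$, viewed as intervals. Let $T_n$ be the interval exchange of $X_n$ that sends position $x$ of $A(s)B(s)$ to position $x$ of $B'(s)A'(s)$.

For each square of level $0$, take an $a\times b$ rectangle with bottom $A(s)$, right side $B(s)$, left side $B'(s)$ and top $A'(s)$. Gluing equal letters gives a connected translation surface, on which we mark the corners. Then $T_0$ is the return map to the sides of the flow in direction $(-1,1)$. No trajectory joins two marked points, since $a/b\notin\mathbb Q$.

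We use two classical facts [10, 12]. First, in a direction without such connections, every infinite half-trajectory is dense. Second, the return times of an interval exchange to a subinterval are bounded. Together they give a number $h$ such that any $h$ consecutive points of a $T_0$-orbit meet every letter.

Consider a step with $a_n>b_n$. We obtain $X_{n+1}$ from $X_n$ by deleting the initial piece of length $b_n$ of each $A(s)$. This piece is labeled $B'(s)$, and $T_n$ carries it onto $B'(s)$. By (7), $T_{n+1}$ is the first return map of $T_n$ to $X_{n+1}$. For $b_n>a_n$, the same holds for the inverse maps.

By induction, the tiles of $X_0$ labeled by a given letter of level $k$ are consecutive $T_0$-images of one interval. Their number depends only on the length of that letter. Each step adds one of these two numbers to the other, and both kinds of step recur. So both numbers eventually exceed $h$, and the tiles then meet every letter of level $0$. ∎

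*Proof of Theorem 5.3.* The weak solution induces one at every level.

*Oscillation.* For large $n$, the interval of length $2\ell_{n-k}$ at the tame side contains a whole tile of level $n-k$. By Lemma 5.4, it contains a tile of every letter of level $n$. Tameness and (8) give
$$\operatorname{osc}\varphi_e=O(n\ell_n)\qquad\text{for all letters $e$ of level $n$, as }n\to\infty.\tag{9}$$

*Continuity.* Say $a_n>b_n$. In an origami, each $a_n$-letter has descriptions of both types. They cut it at $b_n$ and at $a_n-b_n$, which are different points. So every interior point is interior to a piece of some description. Near that point, $\varphi_e$ agrees up to a constant with a function of level $n+1$ near an interior point. The $b_n$-letters pass to level $n+1$ unchanged.

Iterating and using (9), we see that every $\varphi_e$ is continuous. It also has finite limits at both ends, by (9) applied to its first and last tiles.

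*Slopes.* Let $\mu(e)$ be the difference of these two limits, divided by $|e|$. Let $D_n$ be the largest difference between two values of $\mu$ at level $n$. By (8) and (9), $D_n=O(n)$.

By continuity, $\mu(e)$ is the length-weighted average of $\mu$ over the tiles of $e$ at any later level. From level $n$ to level $n+k$, every letter has weight at least a fixed $c'>0$, by Lemma 5.4 and (8). Therefore, for all $j\ge1$,
$$D_n\le(1-c')D_{n+k}\le(1-c')^jD_{n+jk}.$$
Letting $j\to\infty$ gives $D_n=0$. So all tiles of all levels have the same mean slope. Their endpoints are dense and $\varphi_e$ is continuous, so $\varphi_e$ is affine. ∎

### 5.4 The test

*Proof of Theorem 1.2.* Test minimality, and compute the system and tiling of Theorem 5.2.

**Case 1: some letter $e$ is isolated.** Put $\xi=|e|/3$. Since $|e|$ belongs to a basis of $\Lambda$, we have $2\xi\notin\Lambda$. Assign to $e$ a narrow tent function centered at $\xi$, and assign $0$ to all other letters. This is an exact solution.

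By (ii), it gives a nonzero, continuous, $\Gamma$-invariant function $\psi$. It consists of finitely many tents modulo $1$, centered in $\xi+\Lambda$. The tents of $\psi\circ\rho$ are centered in $-\xi+\Lambda$. Choose the width so small that all these tents are disjoint and avoid $V$.

Then $\theta=\psi-\psi\circ\rho$ is nonzero and piecewise linear, vanishes on $V$, and satisfies (3). It is $\Gamma$-invariant, by item 4 in the definition of $\Gamma$. Items 1 and 2 give $\theta\circ\gamma=\chi(\gamma)\theta$ for all moves. On a directly covered interval, $\theta$ is continuous and invariant under an irrational rotation. So it is constant there, and it is zero because the endpoints lie in $V$. By Lemma 3.2, $\theta$ is effective, and $\pi$ is not extreme.

Otherwise the system is an origami. Color each tile by the component of its letter, and give each side the color of the tile it points into. *Mark* the colors of all seeds. Then repeatedly mark the color of any side linked to a side of marked color. This is a finite computation, because tiles, seeds and links are described by finitely many intervals and points modulo $1$.

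**Case 2: every tile has a marked color.** Let $\theta$ be effective. By (i) and Theorem 5.3, if $\theta$ is tame at one side of some color, then it is affine on all tiles of that color. It is then tame at all sides of that color, and at all sides linked to them.

Starting from Lemma 5.1, we conclude that $\theta$ is affine on every tile. Let $\mathcal B'$ be the set of tile endpoints. By Lemma 2.2, the effective perturbations are the solutions of a finite linear system over $\mathbb Q(\sqrt d)$, whose unknowns are the values and limits of $\theta$ on $\mathcal B'$ modulo $1$. Gaussian elimination either proves extremality or returns a nonzero piecewise linear perturbation.

**Case 3: some tile has an unmarked color.** Let $W$ be the union of these tiles. Define $\theta$ by (1) with $\xi=a/3$. It is nonzero, because the cosets $\pm\xi+\Lambda$ are distinct and dense.

The second factor in (1) is odd, $\Lambda$-periodic and zero on $\Lambda$. Off $\Lambda$, the factor $\mathbf 1_W$ is $\Gamma$-invariant by (ii), since it comes from an exact solution that is constant on each component. It also takes equal values on linked sides, and in particular it is $\rho$-invariant off $\Lambda$. We check that $\Delta\theta$ vanishes on $\operatorname{relint}F$ near $E(F)$ for every face $F$.

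- If $F$ is a vertex, all three arguments lie in $\Lambda$.
- If $F$ is an edge, one argument is constant and lies in $\Lambda$. The other two are related by $x\mapsto x+t$ or $x\mapsto r-x$, with $t,r\in\Lambda$. Their terms vanish on $\Lambda$, and cancel whenever $\mathbf 1_W$ agrees at them. It does so by invariance if $E(F)=F$, and by the link near $E(F)$ if $E(F)$ is a vertex.
- If $F$ is two-dimensional and $w\in E(F)$, then $\theta$ vanishes on $p_i(F)$ near $p_i(w)$ for each $i$. Indeed, seeds have marked colors and tile endpoints lie in $\Lambda$.

Since $E(F)$ is compact and $\theta$ is bounded, (2) follows. So $\theta$ is effective, and $\pi$ is not extreme. ∎

## 6. The finite (cyclic) group model

Let $f\in\frac1N\mathbb Z$. The minimal valid functions on $\frac1N\mathbb Z/\mathbb Z$ are defined by the conditions of the introduction. They form a polytope, whose vertices are the extreme functions of the finite model. The method of Section 4 applies even when the group order is given in binary.

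**Theorem 6.1.** *Let $\pi$ on $\frac1N\mathbb Z/\mathbb Z$ be given by a partition of $\{0,\dots,N-1\}$ into intervals, with a rational affine function on each. In time polynomial in the binary size of this description, one can decide whether $\pi$ is minimal valid and, if so, compute the dimension of the smallest face of the polytope containing it. In particular, one can decide whether $\pi$ is extreme.*

*Proof.* Form the polygons of Lemma 4.3 from the given partition and its translate by $N$, using only $\sigma=(0,0,0)$. Subadditivity is checked at their vertices, and it implies nonnegativity. Check also that $\pi(0)=0$, and check symmetry on the common refinement of the partition and its mirror image.

The directions of the smallest face are the functions that vanish at $f$ and are additive wherever $\pi$ is. The proof of Lemma 4.3 writes these conditions as an interval system, and Theorem 4.2 gives the dimension. ∎

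## Appendix A. Solving interval systems by counting orbits

We use the following result as a black box.

**Theorem A.1** (Agol–Hass–Thurston [1, Theorem 12]). *Given $k$ pairings $\gamma_j$ of $\{1,\dots,M\}$, the number of components of the graph with edges $\{i,\gamma_j(i)\}$ can be computed in time polynomial in $k$ and $\log M$.*

Write $c(G)$ for the number of components of such a graph $G$. We can also test whether two vertices are connected, by adding an edge between them and counting again.

*Proof of Theorem 4.2. Removing signs.* Let $\bar G$ be the graph of the pairings in (5). As in the usual orientability test, form the double cover $G$ with vertices $(i,\delta)$, where $\delta=\pm1$. Its edges are
$$(i,\delta)\to(\gamma_j(i),\varepsilon_j\delta),\qquad\text{with label }\varepsilon_j\delta\,g_j.$$
It is given by $2k$ pairings, each with a constant label. Traversing an edge backwards negates its label.

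A *potential* for $z$ is a function on the vertices of $G$ that increases by $\langle g,z\rangle$ along each edge with label $g$. A solution $(u,z)$ of (5) gives the potential $v(i,\delta)=\delta u(i)$. Conversely, a potential $v$ gives the solution $u(i)=\frac12(v(i,1)-v(i,-1))$. So the required projection is
$$Y=\{z:\langle g(C),z\rangle=0\text{ for every cycle }C\text{ of }G\},$$
where $g(C)$ is the sum of the labels along $C$.

Now let $z=0$, and consider a component of $\bar G$. If the signs $\varepsilon_j$ multiply to $1$ around each of its cycles, it contributes one degree of freedom and lifts to two components of $G$. Otherwise it contributes none and lifts to one. Hence the solution space has dimension
$$\dim Y+c(G)-c(\bar G),$$
and it remains to compute $Y$.

Order the edges of $G$ pairing by pairing, and from left to right within a pairing. Let $G_t$ consist of the first $t$ edges, where $0\le t\le2kM$. It is given by at most $2k$ pairings. Define $Y_t$ from $G_t$ as $Y$ was defined from $G$.

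*Testing one vector.* Fix $t$ and an integer vector $z$. Along any simple path or cycle, the sum of the numbers $\langle g,z\rangle$ has absolute value at most $R=2M\|z\|_1$.

For a prime $p$, form the cover $G_t^{(p)}$ with sheets indexed by $\mathbb Z/p$, in which an edge with label $g$ adds $\langle g,z\rangle$ to the sheet index. Listing the vertices sheet by sheet presents it by at most $2kp$ pairings. A component of $G_t$ lifts to $p$ components if all its cycle sums vanish modulo $p$, and to one component otherwise.

Let $p$ range over the first $r$ primes, where $r$ is the least positive integer with $2^r>2R$. These primes are bounded by a polynomial in $r$, and their product exceeds $2R$. This gives two polynomial-time procedures.

- (a) We can test whether $z\in Y_t$. This holds exactly when $c(G_t^{(p)})=p\,c(G_t)$ for all these primes.
- (b) If $z\in Y_t$ and $v,v'$ are connected in $G_t$, we can compute the sum along a path from $v$ to $v'$. Modulo $p$, it is the unique $h$ such that $(v,0)$ and $(v',h)$ are connected in $G_t^{(p)}$. The Chinese remainder theorem recovers the integer.

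*Finding the subspace.* Start with $Y_0=\mathbb R^m$. Given an integer basis of $Y_t$, use (a) and binary search to find the least $t'>t$ for which some basis vector is not in $Y_{t'}$. If there is none, then $Y=Y_t$.

Otherwise $Y_{t'-1}=Y_t$, and edge $t'$ joins two vertices that are already connected in $G_{t'-1}$. Let $C$ be a cycle that it closes. The cycle space of $G_{t'}$ is generated by $C$ and the cycles of $G_{t'-1}$. So $Y_{t'}$ is the kernel of $\langle g(C),\cdot\rangle$ on $Y_t$. Procedure (b) evaluates this functional on the basis of $Y_t$, which yields $Y_{t'}$.

The dimension drops each time, so there are at most $m$ updates. After each update, pass to the reduced echelon basis and clear denominators. The space $Y_{t'}$ is defined by at most $m$ vectors $g(C)$ of simple cycles, whose entries are at most $2M$ in absolute value. By Cramer's rule, this basis has size polynomial in $m$ and $\log M$. Hence the whole computation takes polynomial time. ∎
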